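\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\wt{\mathbb{E}}_n}
\newcommand{\Gn}{\wt{\mathbb{G}}_n}
\newcommand{\rmT}{{\rm T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\done}{\hfill$\square$}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\allowdisplaybreaks

\title{A Short Proof of Asymptotic Normality for the Integrative Analysis of Censored High-dimensional RCT and RWD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ye, Yang, Wang and Liu estimate a heterogeneous treatment effect on a censored survival time by penalized weighted least squares, pooling a randomized trial with possibly confounded real-world data. Their main theorem is the asymptotic normality of this estimator when the dimension diverges. We give a simpler, self-contained proof. It consists of one algebraic identity and one lemma on Kaplan--Meier integrals, which we derive from the martingale isometry and the Lindeberg--Feller theorem. No Taylor expansion, covering number, maximal inequality or limit theorem for censored data is used, and several assumptions are dropped. The original proof relies on three conditions that are missing from the printed statement. We make them explicit and show by examples that none can be omitted.
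\end{abstract}

\section{Introduction}
A randomized controlled trial (RCT) identifies the heterogeneous treatment effect (HTE), but it is often too small to estimate it precisely. Real-world data (RWD) are plentiful but may be confounded. \citet{Kallus2018} and \citet{Wu2022} combined the two sources by estimating a confounding function together with the HTE. \citet{Ye2025} carried this strategy over to censored outcomes and a diverging number of covariates. They weight the residual-on-residual loss of \citet{Robinson1988} and \citet{Nie2021} by the Kaplan--Meier weights of \citet{Stute1993} and add a sparsity penalty. Their main result is the asymptotic normality of the estimator (Theorem 3.3; we follow the numbering of the arXiv version).

The only proof of that theorem known to us is the original one. It expands the mean score in the parameter and the nuisance functions, and applies the central limit theorem of \citet{Stute1996} to the leading term. The stochastic remainder is bounded by a supremum over a class of scores, using an entropy condition and Lemma 6.2 of \citet{Chernozhukov2018}. Both citations leave work to be done. Stute's theorem concerns a fixed integrand, whereas here the integrand changes with $n$. The maximal inequality concerns unweighted averages of independent terms, whereas Kaplan--Meier weights are dependent. The general theory of two-step Kaplan--Meier integrals in \citet{SantAnna2016} likewise relies on empirical processes, through Donsker conditions.

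In this paper, we avoid these tools. First, the score is affine in the parameter and its slope is a symmetric matrix. The estimation error can therefore be exchanged with the non-random direction of interest, and it is enough to control the score at \emph{two non-random parameter values}. Second, a Kaplan--Meier integral is, up to one boundary term, a sum of martingale transforms. This gives a bound that is uniform over all square-integrable integrands in all dimensions. Third, the same bound applied to an indicator shows that the weights converge, which yields the required central limit theorem for triangular arrays.

Several ideas are borrowed. Handling an affine orthogonal score by sample splitting and second moments follows \citet[Theorem 3.1]{Chernozhukov2018}, who treat fixed dimension and unweighted averages. The martingale approach to the Kaplan--Meier estimator was developed by \citet{Gill1980,Gill1983}. The work closest to our lemma is \citet{Akritas2000}, who used that approach for a fixed integrand without covariates. Our formula (\ref{rep}) is a version of his representation, our formula (\ref{iso}) rests on an isometry found in \citet{Ritov1988} and \citet{Efron1990}, and our description of the weights is the redistribution to the right of \citet{Efron1967}. The penalty bias is treated as in \citet{Fan2004}. What we add is the two-point argument in diverging dimension and a short proof of the uniform lemma.

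Section 2 recalls the estimator. Section 3 states the theorem and compares it with the printed version. Section 4 concludes, and all proofs are in the Appendix.

\section{Methods}
Let $\wt T>0$ and $C>0$ be the failure and censoring times, with distribution functions $F$ and $G$. Put $T=\min(\wt T,C)$ and $\delta=1\{\wt T\le C\}$. Let $A\in\{0,1\}$ be the treatment, $X\in\mathbb R^p$ the covariates, and $S$ the source, with $S=1$ for the RCT and $S=0$ for RWD. Write $Z=(X,S)$, $\wt Z=(Z,A)$ and $U=(X^\rmT,(1-S)X^\rmT)^\rmT$. We observe $n$ independent copies of $(T,\delta,\wt Z)$. Their law, including $p$, may depend on $n$.

The causal and modelling assumptions (A0) and (M0) of \citet{Ye2025} are needed only because they give the model
\begin{equation}\label{model}
\log\wt T=\mu^*(Z)+\{A-e^*(Z)\}U^\rmT\theta^*+\epsilon,\qquad \E(\epsilon\mid\wt Z)=0,\qquad e^*(Z)=\E(A\mid Z).
\end{equation}
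The first $p$ coordinates of $\theta^*$ describe the HTE, and the last $p$ describe the confounding function.

Index the observations so that $T_{(1)}\le\dots\le T_{(n)}$. For a function $f$ of $(\wt Z,\wt T)$, define
$$
\En f=\sum_{i=1}^n w_if(\wt Z_{(i)},T_{(i)}),\qquad
w_i=\frac{\delta_{(i)}}{n-i+1}\prod_{j<i}\Big(\frac{n-j}{n-j+1}\Big)^{\delta_{(j)}}.
$$
Given an estimate $\wh\eta=(\wh e,\wh\mu)$ of $\eta^*=(e^*,\mu^*)$, let $\wh\theta$ be any local or global minimizer of
\begin{equation}\label{loss}
\En\big[\log\wt T-\wh\mu(Z)-\{A-\wh e(Z)\}U^\rmT\theta\big]^2+\sum_{j=1}^{2p}\rho(|\theta_j|;\lambda_{[j]}),
\end{equation}
where $\lambda_{[j]}=\lambda_1$ for $j\le p$ and $\lambda_{[j]}=\lambda_2$ for $j>p$. The associated score is
$$
\phi(\theta,\eta)=\{A-e(Z)\}\,U\big[\log\wt T-\mu(Z)-\{A-e(Z)\}U^\rmT\theta\big],\qquad \phi^*=\phi(\theta^*,\eta^*).
$$

\section{Theoretical properties}
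Let $\D=\{j:\theta_j^*\ne0\}$ have $d_n$ elements, and let $\tau_F=\inf\{t:F(t)=1\}$. The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices). We write $Pf$ for the mean of $f(\wt Z,\wt T)$ with $\wh\eta$ held fixed, $\|f\|_P=(P\|f\|^2)^{1/2}$ and $\Gn f=\sqrt n(\En f-Pf)$. Put $\lambda_{\max}=\lambda_1\vee\lambda_2$ and $\lambda_{\min}=\lambda_1\wedge\lambda_2$. All constants below are positive and do not depend on $n$.

\begin{itemize}
\item[\textbf{(H0)}] $C$ is independent of $\wt T$, and $\Pr(\delta=1\mid\wt Z,\wt T)=\Pr(\delta=1\mid\wt T)$. The functions $F$ and $G$ share no jump, and $\Pr(C\ge\tau_F)\ge\kappa$.

\item[\textbf{(H1)}] The eigenvalues of $P\{(A-e^*)^2UU^\rmT\}$ are at least $c_1$, and those of $P(UU^\rmT)$ are at most $c_2$. Also $\|\phi^*_\D\|_P<\infty$.

\item[\textbf{(H2)}] $\rho(\cdot;\lambda)$ is continuous and nondecreasing on $[0,\infty)$. On $(0,\infty)$ it has a derivative with $|\dot\rho(x;\lambda)-\dot\rho(y;\lambda)|\le c_\rho\lambda|x-y|$. We put $\dot\rho(0;\lambda)=\dot\rho(0+;\lambda)$.

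\item[\textbf{(H3)}] $\wh\eta$ is independent of the sample, $\|\wh e-e^*\|_\infty=O_p(R_{e,n})$ and $\|\wh\mu-\mu^*\|_\infty=O_p(R_{\mu,n})$. With $R_n=\max\{R_{\mu,n},R_{e,n}\|\theta^*\|,\sqrt{p/n}\}$, the following hold.

(i) $R_{e,n}=O(R_n)$.

(ii) $\sqrt nR_n^2\to0$, $\sqrt n\lambda_{\max}R_n\to0$ and $\min_{j\in\D}|\theta_j^*|/\lambda_{[j]}\to\infty$.

(iii) $P|\phi_j(\theta,\eta)-\phi_j^*|^2\le c_3(\|\theta-\theta^*\|\vee\|\eta-\eta^*\|_\infty)^b$ for $j\in\D$, and $\sqrt{d_n}R_n^{b/2}\to0$.
\end{itemize}

\begin{remark}
Apart from (H3)(i), which is discussed in Remark \ref{printed}, these conditions are taken from (B0)--(B3) of \citet{Ye2025}. The independence of $C$ and $\wt T$, which is Stute's standing assumption, and the continuity of $\rho$ at zero are tacit there. The bound involving $\kappa$ follows from their condition $\tau_F<\tau_G$ when $F$ and $G$ are fixed, and is its uniform version when they vary with $n$. We do not need the tail condition (B0)(iv), any second derivative of the penalty, or the entropy condition in (B4). Condition (H3)(iii) is used only within distance $O_p(R_n)$ of $(\theta^*,\eta^*)$.
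\end{remark}

To describe the variance, let $\gamma_0(t)=1/\Pr(C\ge t)$ for $0\le t\le\tau_F$. For square-integrable $f$, let $m(t)=\E\{f(\wt Z,\wt T)\mid\wt T>t\}$, with $m(t)=0$ if $F(t)=1$, and define
\begin{equation}\label{xi}
\xi_f=\gamma_0(T)\big\{\delta f(\wt Z,T)+(1-\delta)m(T)\big\}-\int_{[0,T)}m\,d\gamma_0-Pf .
\end{equation}
Put
$$
B=P\{(A-e^*)^2U_\D U_\D^\rmT\},\qquad \Sigma=\operatorname{Var}(\xi_{\phi^*_\D}),\qquad V=B^{-1}\Sigma B^{-1},
$$
and let $r=\big(\dot\rho(|\theta_j^*|;\lambda_{[j]})\sgn\theta_j^*\big)_{j\in\D}$ be the gradient of the penalty at $\theta^*_\D$. A sequence of scalar functions $f=f_n$ satisfies the \emph{Lindeberg condition} if $P[f^21\{|f|>\varepsilon\sqrt n\}]\to0$ for every $\varepsilon>0$.

\begin{thm}[Asymptotic normality]\label{main}
Assume (\ref{model}) and (H0)--(H3), and suppose that $\|\wh\theta-\theta^*\|=O_p(R_n)$ and $\Pr(\wh\theta_{\D^c}=0)\to1$. Let $q\in\mathbb R^{d_n}$ be non-random, with $\|q\|=O(1)$ and $q^\rmT Vq\to\sigma_*^2<\infty$, and let $\psi=q^\rmT B^{-1}\phi^*_\D$ satisfy the Lindeberg condition.

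(i) If $\sqrt n\|r\|\to0$, then
$$
\sqrt n\,q^\rmT\big(\wh\theta_\D-\theta^*_\D\big)\to_dN(0,\sigma_*^2).
$$

(ii) If $\lambda_{\min}/R_n\to\infty$, then, whatever the size of $r$,
$$
\sqrt n\,q^\rmT\big(\wh\theta_\D-\theta^*_\D+\tfrac12B^{-1}r\big)\to_dN(0,\sigma_*^2).
$$
\end{thm}

\begin{remark}[Comparison with the printed statement]\label{printed}
Part (i) is Theorem 3.3 of \citet{Ye2025}, which also takes consistency and sparsity recovery as hypotheses. Three conditions used in its proof are absent from its statement. The examples in the Appendix show that the statement is false if any one of them is omitted.

(a) \emph{Negligible penalty gradient.} Their (B3)(iii) is printed with $O(\cdot)$, which gives only $\sqrt n\|r\|=O(1)$, but it is used with $o(\cdot)$. Part (ii) shows what happens otherwise.

(b) \emph{The Lindeberg condition.} It is automatic if $\psi$ and its law do not depend on $n$. It is also weaker than what their proof assumes. That proof invokes (B4), which with their (B3)(v) gives $k>2$ such that $\max_{j\in\D}P|\phi_j^*|^k=O(1)$ and $\sqrt{d_n}\,n^{1/k-1/2}\to0$. Minkowski's inequality then gives $P|\psi|^k=O(d_n^{k/2})$, so that
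$$
P[\psi^21\{|\psi|>\varepsilon\sqrt n\}]=O(d_n^{k/2}n^{1-k/2})\to0.
$$

(c) \emph{Condition (H3)(i).} Their proof treats $\|\wh\eta-\eta^*\|_\infty$ as $O_p(R_n)$. This is automatic when $\|\theta^*\|$ is bounded away from zero. The latter is forced by their assumptions when $\lambda_{\min}/R_n\to\infty$, the condition under which they assert sparsity recovery. Indeed, their (B2)(ii) includes $\dot\rho(0;\lambda)\ge c\lambda$, so their (B3)(iii) gives $(c-c_\rho|\theta_j^*|)\lambda_{[j]}\le|r_j|=O(n^{-1/2})=o(\lambda_{[j]})$ for $j\in\D$.
\end{remark}

\begin{remark}[The variance]
If $G$ is continuous, then $\gamma_0$, $\gamma_0m$ and $\int_{[0,\cdot)}m\,d\gamma_0$ are the functions $\gamma_0$, $\gamma_1$ and $\gamma_2$ of \citet{Stute1996}. To see this in the notation of \citet{Ye2025}, substitute $d\wt H^0=(1-F)\,dG$ and $\gamma_0\,d\wt H^1=dF^0$. Thus $V$ is their matrix, once three misprints are corrected: the functions are evaluated at $T$, the weight inside $\gamma_2$ is $\gamma_0(w)$, and the undefined factor $\sigma^2$ equals one. If $G$ has atoms below $\tau_F$, their exponential formula for $\gamma_0$ no longer equals $1/\Pr(C\ge t)$, and (\ref{xi}) is the expression to use.
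\end{remark}

The next result is not needed for Theorem \ref{main}. It shows that the two preliminary hypotheses follow from the same tools under a moment condition.

\begin{prop}[Consistency and sparsity recovery]\label{cons}
Assume (\ref{model}), (H0)--(H2), (H3)(i)(ii), $\|r\|=O(R_n)$ and $\max_{j\le2p}P(U_j^4+\epsilon^2U_j^2)=O(1)$. Then $\|\wh\theta-\theta^*\|=O_p(R_n)$. If also $\lambda_{\min}/R_n\to\infty$ and $\dot\rho(0;\lambda)\ge c\lambda$, then $\Pr(\wh\theta_{\D^c}=0)\to1$.
\end{prop}

\begin{remark}[RCT-only estimator and efficiency gain]
The proofs never use the form of $U$. Taking $U=X$ and the law conditional on $S=1$ gives their Theorem 3.4 under the corresponding conditions, with matrices $B_r$ and $\Sigma_r$. Their efficiency comparison concerns the case $\Sigma=B$, $\Sigma_r=B_r$, and follows by their projection argument. Let $\D_1$ and $\D_2$ be the supports of the two halves of $\theta^*$, and let $V_{11}$ be the HTE block of $V=B^{-1}$. The Schur complement formula gives
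$$
x^\rmT V_{11}^{-1}x=\Pr(S=1)\,x^\rmT B_rx+\min_yP\big\{(1-S)(A-e^*)^2(X_{\D_1}^\rmT x+X_{\D_2}^\rmT y)^2\big\}.
$$
Hence $V_{11}\le\{\Pr(S=1)B_r\}^{-1}$. The two matrices are equal exactly when $X_{\D_1}$ is almost surely a linear function of $X_{\D_2}$ on $\{S=0,\ 0<e^*<1\}$.
\end{remark}

\section{Conclusion}
The asymptotic normality of the integrative estimator follows from second-moment calculations, even when the dimension diverges and the weights are estimated. The argument needs a quadratic loss and an independent nuisance estimate. Lemma \ref{km} needs neither, so it may be useful for other estimators built on Stute's weights. It does need the probability of complete follow-up to stay away from zero, and it does not cover censoring that depends on the covariates.

\section*{Appendix A: technical details for Section 3}
Censoring enters only through the following lemma, which is proved after the theorem.

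\begin{lemma}[Kaplan--Meier integrals]\label{km}
Assume (H0).

(i) For every $n$, every $x>1$ and every square-integrable $f$ with values in a Euclidean space,
$$
\Pr\big(\|\Gn f\|>2x^2\|f\|_P\big)\le\frac{2}{\kappa\log x}+\frac2{x^2}.
$$

(ii) If scalar square-integrable functions $f=f_n$ satisfy the Lindeberg condition and $\operatorname{Var}(\xi_f)\to\sigma^2<\infty$, then $\Gn f\to_dN(0,\sigma^2)$.
\end{lemma}

The bound in (i) depends on neither $f$ nor $n$. By conditioning on $\wh\eta$, it gives $\|\Gn f\|=O_p(1)\|f\|_P$ even when $f$ depends on $\wh\eta$.

\subsection*{Proof of Theorem \ref{main}}
Work on the event $\wh\theta_{\D^c}=0$, restrict all vectors to $\D$, and drop that subscript. Put
$$
a=B^{-1}q,\quad \Delta=\wh\theta-\theta^*,\quad \wh\phi=\phi(\theta^*,\wh\eta),\quad M=(A-\wh e)^2UU^\rmT,\quad g=\En\phi(\wh\theta,\wh\eta).
$$
By (H1), $\|a\|=O(1)$. Since $\phi(\theta^*+x,\wh\eta)=\wh\phi-Mx$, we have $g=\En\wh\phi-(\En M)\Delta$. As $M$ is symmetric, this can be rearranged into the exact identity
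\begin{align*}
\sqrt n\,(q^\rmT\Delta+a^\rmT g)&=\Gn\psi+a^\rmT\Gn(\wh\phi-\phi^*)-\Delta^\rmT\Gn(Ma)+\sqrt n\,a^\rmT\{P\wh\phi-(PM-B)\Delta\}\\
&=\text{(I)}+\text{(II)}-\text{(III)}+\text{(IV)}.
\end{align*}

The map $f\mapsto\xi_f$ is linear, so $\operatorname{Var}(\xi_\psi)=q^\rmT Vq$. Lemma \ref{km}(ii) gives $\text{(I)}\to_dN(0,\sigma_*^2)$.

For (II) and (III), apply (H3)(i)(iii) at the two non-random points $x=0$ and $x=R_na$. At both,
$$
\|\wh\phi-Mx-\phi^*\|_P=O_p(\sqrt{d_n}R_n^{b/2})=o_p(1).
$$
Hence $\|\wh\phi-\phi^*\|_P=o_p(1)$ and, by subtraction, $R_n\|Ma\|_P=o_p(1)$. Since $\|\Delta\|=O_p(R_n)$, Lemma \ref{km}(i) shows that (II) and (III) are $o_p(1)$.

For (IV), let $u=\wh e-e^*$ and $s=\wh\mu-\mu^*$, so that $\wh\phi=(A-\wh e)U(\epsilon-s+uU^\rmT\theta^*)$. Because $\E(\epsilon\mid\wt Z)=0$ and $\E(A-e^*\mid Z)=0$,
\begin{equation}\label{orth}
P\wh\phi=P\{uU(s-uU^\rmT\theta^*)\},\qquad PM-P\{(A-e^*)^2UU^\rmT\}=P(u^2UU^\rmT).
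\end{equation}
By the Cauchy--Schwarz inequality, the vector has norm at most $\sqrt{c_2}\|u\|_\infty(\|s\|_\infty+\sqrt{c_2}\|u\|_\infty\|\theta^*\|)$. The matrix has operator norm at most $c_2\|u\|_\infty^2$. Both bounds are $O_p(R_n^2)$, so $\text{(IV)}=O_p(\sqrt nR_n^2)=o_p(1)$.

It remains to evaluate $g$. At a local minimizer of (\ref{loss}), the one-sided derivatives give
\begin{equation}\label{kkt}
2g_j=\dot\rho(|\wh\theta_j|;\lambda_{[j]})\sgn\wh\theta_j\ \text{ if }\wh\theta_j\ne0,\qquad 2|g_j|\le\dot\rho(0;\lambda_{[j]})\ \text{ if }\wh\theta_j=0.
\end{equation}
By (H2) and (H3)(ii), $2\|g\|\le\|r\|+c_\rho\lambda_{\max}\|\Delta\|=\|r\|+o_p(n^{-1/2})$. This proves (i). In case (ii), $\min_{j\in\D}|\theta_j^*|/R_n\to\infty$, so $\wh\theta$ and $\theta^*$ have the same signs with probability tending to one. On that event $\|2g-r\|\le c_\rho\lambda_{\max}\|\Delta\|=o_p(n^{-1/2})$, which proves (ii). \done

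\subsection*{Proof of Lemma \ref{km}}
We use the Lindeberg--Feller theorem and the martingale isometry \citep[Section I.4]{Jacod2003}. The isometry says the following. If $N_1,\dots,N_n$ are orthogonal square-integrable martingales of finite variation and the processes $h_i$ are bounded and predictable, then $\sum_i\int h_i\,dN_i$ has mean zero and second moment $\sum_i\E\int h_i^2\,d\langle N_i\rangle$. For vector-valued martingales, sum over coordinates.

Both $\En f$ and $\xi_f$ depend on the data only through $(T,\delta,\delta\wt Z)$. Under (H0), this triple has the same law as it would have if $C$ were independent of $(\wt Z,\wt T)$. We may therefore assume that independence. Time runs over $[0,\tau_F]$, where $1\le\gamma_0\le1/\kappa$. Write $\Fb(t)=\Pr(\wt T\ge t)$ and $f_i=f(\wt Z_i,\wt T_i)$. The number at risk, $Y(t)=\#\{i:T_i\ge t\}$, is binomial with mean $n\Fb(t)/\gamma_0(t)$.

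\medskip\noindent\textit{Step 1: the weights.} Define
$$
W_i=\prod_{j<i}\Big(1+\frac{1-\delta_{(j)}}{n-j}\Big),\qquad w_0=1-\sum_{i=1}^nw_i.
$$
Then $nw_i=\delta_{(i)}W_i$. Induction on $i$ gives $(n-i+1)W_i/n=1-\sum_{1\le j<i}w_j$, and hence $nw_0=(1-\delta_{(n)})W_n$. With $T_{(0)}=0$, put $W(t)=W_i$ on $(T_{(i-1)},T_{(i)}]$ and $W(t)=W_n$ after $T_{(n)}$, so that $1\le W\le W_n$. Almost surely no failure is tied with a censoring. Therefore
\begin{equation}\label{mass}
nw_i=\delta_{(i)}W(T_{(i)}),\qquad \frac{W(t)Y(t)}n=w_0+\En1\{\wt T\ge t\}\quad\text{for }0<t\le T_{(n)}.
\end{equation}
Next, $1/(n-j)\le2/(1+n-j)$ for $j<n$, so
$$
\log W_n\le\sum_{i=1}^n\frac{2(1-\delta_i)}{1+\#\{l:T_l>T_i\}}.
$$
A censored time has sub-distribution $\{1-F(t)\}G(dt)$. Given $T_i=t$, the count in the denominator is binomial with parameters $n-1$ and $\pi=\Pr(T>t)\ge\kappa\{1-F(t)\}$. Since $\E\{1+\mathrm{Bin}(n-1,\pi)\}^{-1}\le1/(n\pi)$, we obtain $\E\log W_n\le2/\kappa$. Thus
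\begin{equation}\label{tight}
\Pr(W_n>x)\le2/(\kappa\log x).
\end{equation}

\medskip\noindent\textit{Step 2: the martingales.} Let $\mathcal F_t$ be generated by all the $C_i$ and by the variables $(\wt Z_i,\wt T_i)1\{\wt T_i\le t\}$. The martingales
$$
N_i(t)=\E(f_i\mid\mathcal F_t)=f_i1\{\wt T_i\le t\}+m(t)1\{\wt T_i>t\}
$$
start at $m(0)=Pf$. They are orthogonal because the subjects are independent. Their paths have finite variation, because $m$ has finite variation on $[0,t]$ whenever $\Fb(t)>0$.

Let $\nu$ be the measure with $\nu(t_1,t_2]=\E\|N_1(t_2)-N_1(t_1)\|^2$. It is carried by $\{\Fb>0\}$, and its total mass is $|\nu|=\|f-Pf\|_P^2\le\|f\|_P^2$. Since $N_i$ is constant after $\wt T_i$,
$$
\E\big\{\|N_i(t_2)-N_i(t_1)\|^2\mid\mathcal F_{t_1}\big\}
=\frac{1\{\wt T_i>t_1\}\,\nu(t_1,t_2]}{1-F(t_1)}
=\E\Big\{\int_{(t_1,t_2]}\frac{1\{\wt T_i\ge t\}}{\Fb(t)}\,\nu(dt)\Bigm|\mathcal F_{t_1}\Big\}.
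$$
Hence $d\langle N_i\rangle=1\{\wt T_i\ge t\}\,d\nu/\Fb$. For a process $h$, put $I(h)=n^{-1/2}\sum_i\int_{(0,T_i]}h\,dN_i$. If $h$ is bounded and predictable, the isometry gives $\E I(h)=0$ and
\begin{equation}\label{iso}
\E\|I(h)\|^2=\int\E\Big\{h(t)^2\frac{Y(t)}{n\Fb(t)}\Big\}\,\nu(dt)\le\|h\|_\infty^2\|f\|_P^2.
\end{equation}

We compute $I(\gamma_0)$ and $I(W)$. Integration by parts gives $I(\gamma_0)=n^{-1/2}\sum_i\xi_{f,i}$, where $\xi_{f,i}$ is (\ref{xi}) for subject $i$. Consequently
\begin{equation}\label{var}
\E\xi_f=0,\qquad |\nu|\le\E\|\xi_f\|^2=\int\gamma_0\,d\nu\le\|f\|_P^2/\kappa.
\end{equation}
The process $W$ is adapted and left-continuous, hence predictable. On $(0,T_i]$, the measure $dN_i$ equals $dm$ plus a mass $\delta_i\{f_i-m(T_i)\}$ at $T_i$. So
$$
\frac{I(W)}{\sqrt n}=\int_{(0,T_{(n)}]}\frac{WY}{n}\,dm+\En f-\sum_{i=1}^nw_im(T_{(i)}).
$$
By (\ref{mass}), the integral equals $w_0m(T_{(n)})+\sum_{i=1}^nw_im(T_{(i)})-Pf$. We conclude that
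\begin{equation}\label{rep}
\Gn f=I(W)-n^{-1/2}W_n(1-\delta_{(n)})m(T_{(n)}).
\end{equation}

\medskip\noindent\textit{Step 3: proof of (i).} If subject $i$ is censored, then $m(T_i)=N_i(C_i)$. On $\{W_n\le x\}$, formula (\ref{rep}) therefore gives
$$
\|\Gn f\|\le\|I(W\wedge x)\|+xn^{-1/2}\max_i\|N_i(C_i)\|.
$$
Each of the two terms has second moment at most $x^2\|f\|_P^2$. For the first, use (\ref{iso}). For the second, bound the maximum of the squares by their sum, and note that $\E\|N_i(C_i)\|^2\le\|f\|_P^2$ by independence and Jensen's inequality. Chebyshev's inequality and (\ref{tight}) now give (i).

\medskip\noindent\textit{Step 4: proof of (ii).} Choose positive $\varepsilon_n\to0$ so slowly that $\|f1\{|f|>\varepsilon_n\sqrt n\}\|_P\to0$. By (i) and (\ref{var}), removing this part of $f$ changes $\Gn f$ by $o_p(1)$ and changes $\xi_f$ by $o(1)$ in $L^2$. So we may assume $|f|\le\varepsilon_n\sqrt n$.

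Then $|m|\le\varepsilon_n\sqrt n$, so the last term of (\ref{rep}) is $O_p(\varepsilon_n)$. Also $|\xi_f|\le2\varepsilon_n\sqrt n/\kappa$ by (\ref{xi}), so the Lindeberg--Feller theorem gives $I(\gamma_0)\to_dN(0,\sigma^2)$. In view of (\ref{tight}), it suffices to prove that
$$
\E I(h)^2\to0\quad\text{for }h=(W\wedge x)-\gamma_0\text{ and each fixed }x\ge1/\kappa.
$$
Here $|h|\le x$, and $|\nu|=O(1)$ by (\ref{var}). We split the integral in (\ref{iso}) between the terminal interval $J=\{t:n\Fb(t)\le1/\varepsilon_n\}$ and its complement.

On $J$ the integrand is at most $x^2$. The increment of $N_1$ over $J$ is at most $2\varepsilon_n\sqrt n$ in absolute value. It vanishes unless $\wt T_1\in J$, an event of probability at most $1/(n\varepsilon_n)$. Hence $\nu(J)\le4\varepsilon_n\to0$.

Now take any sequence $t=t_n>0$ outside $J$, so that $n\Fb(t)\to\infty$. The binomial variance gives $Y(t)/\{n\Fb(t)\}-1/\gamma_0(t)\to0$ in $L^2$. In particular, $\Pr(t\le T_{(n)})\to1$. Apply part (i) to the function $1\{\wt T\ge t\}$. With (\ref{mass}) and $w_0=O_p(1/n)$, this gives
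$$
W(t)\,\frac{Y(t)}{n\Fb(t)}=1+O_p\big(\{n\Fb(t)\}^{-1/2}\big).
$$
Therefore $W(t)-\gamma_0(t)\to0$ in probability, and $\E h(t)^2\to0$ by boundedness. The integrand in (\ref{iso}) at $t$ is at most $\E h(t)^2+x^2\{n\Fb(t)\}^{-1/2}$, which tends to zero. As the sequence was arbitrary, the integrand tends to zero uniformly outside $J$. Hence $\E I(h)^2\to0$. \done

\subsection*{Proof of Proposition \ref{cons}}
Define $\Delta$, $\wh\phi$, $M$ and $g$ as before, but with all $2p$ coordinates. Formulas (\ref{orth}) and (\ref{kkt}) remain valid. The moment condition gives $\|M\|_P=O_p(p)$ and $\|\wh\phi\|_P=O_p(\sqrt p+pR_n)$. Also $p/\sqrt n\le\sqrt nR_n^2\to0$. By Lemma \ref{km}(i) and (\ref{orth}), $\|\En\wh\phi\|=O_p(R_n)$, and the eigenvalues of $\En M$ lie between $c_1-o_p(1)$ and $c_2+o_p(1)$. By (\ref{kkt}), $\Delta_jg_j\ge0$ for $j\notin\D$. Hence
$$
\{c_1-o_p(1)\}\|\Delta\|^2\le\Delta^\rmT(\En\wh\phi-g)\le\|\Delta\|\big\{O_p(R_n)+\|r\|+c_\rho\lambda_{\max}\|\Delta\|\big\}.
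$$
Since $\lambda_{\max}\le\sqrt nR_n\lambda_{\max}\to0$, we get $\|\Delta\|=O_p(R_n)$, and then $\|g\|=O_p(R_n)$. If $\wh\theta_j\ne0$ for some $j\notin\D$, then (\ref{kkt}) forces $2\|g\|\ge(c-c_\rho\|\Delta\|)\lambda_{\min}$. The probability of this tends to zero. \done

\subsection*{Examples for Remark \ref{printed}}
Let $p=1$, $X\equiv1$ and $\mu^*=0$. Let $A$, $S$ and $\epsilon$ be independent, with $A$ and $S$ Bernoulli$(1/2)$. Unless stated otherwise, $\epsilon=\pm1$ with equal probabilities. Let $C$ be a constant larger than $\tau_F$, so that nothing is censored. Take $\lambda_1=\lambda_2=\lambda$ and $q=(0,1)^\rmT$. In all three examples $\D=\{1,2\}$, condition (H3)(iii) holds with $b=2$ for propensity scores in $[0,1]$, and
$$
V=B^{-1}=\begin{pmatrix}8&-8\\-8&16\end{pmatrix}.
$$
Each example satisfies the printed hypotheses, which would give $\sqrt n\,q^\rmT(\wh\theta-\theta^*)\to_dN(0,16)$. Each violates exactly one of the conditions in Remark \ref{printed}.

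\begin{itemize}
\item[(a)] Take $\theta^*=(1,1)^\rmT$, $\wh\eta=\eta^*$, $\lambda=n^{-1/4}$ and $\dot\rho(x;\lambda)=\lambda(1-2x)_+^2+\lambda^2$. Then $R_n=n^{-1/2}$ and $r=n^{-1/2}(1,1)^\rmT$. By Proposition \ref{cons} and Theorem \ref{main}(ii), the limit is $N(-4,16)$.

\item[(b)] In (a), delete the term $\lambda^2$. Let $\epsilon=\pm n$ with probability $1/(2n^2)$ each, and $\epsilon=0$ otherwise. With probability tending to one, all $n$ errors vanish and, by Proposition \ref{cons}, $\wh\theta$ lies where the penalty is flat. Then $\wh\theta=\theta^*$, so the limit is a point mass at zero.

\item[(c)] Take $\theta^*=n^{-1/3}(1,1)^\rmT$, $\wh\mu=0$, $\wh e=1/2+n^{-1/12}$, $\rho(x;\lambda)=\lambda x$ and $\lambda=1/n$. Then $R_n=\sqrt2\,n^{-5/12}$, and (\ref{orth}) gives $\sqrt nP\wh\phi=-4B(1,1)^\rmT$. By (\ref{kkt}), $(\En M)\Delta=\En\wh\phi+O(1/n)$, and $\En M\to B$ in probability. So $\|\Delta\|=O_p(n^{-1/2})$, and the limit is $N(-4,16)$.
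\end{itemize}

\begin{thebibliography}{}

\bibitem[{Akritas(2000)}]{Akritas2000}
Akritas, M. G., The central limit theorem under censoring, \textit{Bernoulli}, \textbf{6}, 1109--1120 (2000)

\bibitem[{Chernozhukov et~al.(2018)}]{Chernozhukov2018}
Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J., Double/debiased machine learning for treatment and structural parameters, \textit{Econometrics Journal}, \textbf{21}, C1--C68 (2018)

\bibitem[{Efron(1967)}]{Efron1967}
Efron, B., The two sample problem with censored data, \textit{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability}, \textbf{4}, 831--853 (1967)

\bibitem[{Efron and Johnstone(1990)}]{Efron1990}
Efron, B. and Johnstone, I. M., Fisher's information in terms of the hazard rate, \textit{The Annals of Statistics}, \textbf{18}, 38--62 (1990)

\bibitem[{Fan and Peng(2004)}]{Fan2004}
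Fan, J. and Peng, H., Nonconcave penalized likelihood with a diverging number of parameters, \textit{The Annals of Statistics}, \textbf{32}, 928--961 (2004)

\bibitem[{Gill(1980)}]{Gill1980}
Gill, R. D., \textit{Censoring and Stochastic Integrals}, Mathematical Centre Tracts 124, Amsterdam (1980)

\bibitem[{Gill(1983)}]{Gill1983}
Gill, R. D., Large sample behaviour of the product-limit estimator on the whole line, \textit{The Annals of Statistics}, \textbf{11}, 49--58 (1983)

\bibitem[{Jacod and Shiryaev(2003)}]{Jacod2003}
Jacod, J. and Shiryaev, A. N., \textit{Limit Theorems for Stochastic Processes}, 2nd edition, Springer, Berlin (2003)

\bibitem[{Kallus et~al.(2018)}]{Kallus2018}
Kallus, N., Puli, A. and Shalit, U., Removing hidden confounding by experimental grounding, \textit{Advances in Neural Information Processing Systems}, \textbf{31} (2018)

\bibitem[{Nie and Wager(2021)}]{Nie2021}
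Nie, X. and Wager, S., Quasi-oracle estimation of heterogeneous treatment effects, \textit{Biometrika}, \textbf{108}, 299--319 (2021)

\bibitem[{Ritov and Wellner(1988)}]{Ritov1988}
Ritov, Y. and Wellner, J. A., Censoring, martingales, and the Cox model, \textit{Contemporary Mathematics}, \textbf{80}, 191--219 (1988)

\bibitem[{Robinson(1988)}]{Robinson1988}
Robinson, P. M., Root-$n$-consistent semiparametric regression, \textit{Econometrica}, \textbf{56}, 931--954 (1988)

\bibitem[{Sant'Anna(2016)}]{SantAnna2016}
Sant'Anna, P. H. C., Program evaluation with right-censored data, \textit{arXiv:1604.02642} (2016)

\bibitem[{Stute(1993)}]{Stute1993}
Stute, W., Consistent estimation under random censorship when covariables are present, \textit{Journal of Multivariate Analysis}, \textbf{45}, 89--103 (1993)

\bibitem[{Stute(1996)}]{Stute1996}
Stute, W., Distributional convergence under random censorship when covariables are present, \textit{Scandinavian Journal of Statistics}, \textbf{23}, 461--471 (1996)

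\bibitem[{Wu and Yang(2022)}]{Wu2022}
Wu, L. and Yang, S., Integrative R-learner of heterogeneous treatment effects combining experimental and observational studies, \textit{Proceedings of the First Conference on Causal Learning and Reasoning}, PMLR (2022)

\bibitem[{Ye et~al.(2025)}]{Ye2025}
Ye, X., Yang, S., Wang, X. and Liu, Y., Integrative analysis of high-dimensional RCT and RWD subject to censoring and hidden confounding, \textit{arXiv:2503.15967} (2025)

\end{thebibliography}
\end{document}
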